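\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\deq}{\stackrel{d}{=}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[An Order Statistic and Its Adjacent Spacings]{Types and Domains of Attraction for an Order Statistic and Its Adjacent Spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all joint limit laws of a central or intermediate order statistic $X_{k:n}$, taken on the probability scale, and the sequence of its adjacent spacings under a common scaling. We also find their domains of attraction. The parent $F$ is any continuous cdf, and the ranks satisfy $k_{n+1}-k_n=o(\min(k_n,n-k_n)^{1/2})$. The limiting spacings are the masses that a stationary random measure gives to the intervals of a Poisson process, distorted by a power or an exponential of the normal limit of the order statistic. We then prove a rigidity theorem for $k=\lfloor np\rfloor$. At all but countably many levels $p$, any joint limit with nonzero spacings makes them independent of the order statistic, and the random measure is self-similar. At almost every level, this follows from convergence of the spacings alone, with arbitrary scaling constants. Conversely, every nonzero self-similar stationary random measure arises from a single $F$ at all levels.
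\end{abstract}
\maketitle

\section{Introduction}
Let $X_{1:n}\le\cdots\le X_{n:n}$ be the ordered values of $n$ independent observations with a continuous cdf $F$, and let $k=k_n$ satisfy $\min(k,n-k)\to\infty$. Put $p_n=k/n$, $\sigma_n=\sqrt{p_n(1-p_n)/n}$, and
\[
N_n=\frac{F(X_{k:n})-p_n}{\sigma_n},\qquad S_{n,j}=X_{k+j:n}-X_{k+j-1:n}.
\]
Write $S_n=(S_{n,j})_{j\in\mathbb Z}$, with undefined entries set to zero. We ask which limits can occur in
\begin{equation}\label{main}
(N_n,\,S_n/c_n)\dto(N,S),\qquad P(S\ne0)>0,
\end{equation}
for constants $c_n>0$, and for which $F$ they occur. Convergence is in the product topology, so it concerns every fixed number of spacings on either side of $X_{k:n}$. The rv $N$ is always standard normal. When a linearly normalized $X_{k:n}$ has a continuous limit law, it can replace $N_n$ (Section 2.2).

Nagaraja, Bharath and Zhang (2015) showed, under conditions on the density, that the $S_j$ are i.i.d.\ exponential and independent of $N$. We assume only that $F$ is continuous and that the ranks are \emph{regular}:
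\begin{equation}\label{regular}
k_{n+1}-k_n=o\big(\min(k_n,n-k_n)^{1/2}\big).
\end{equation}
There are two cases. The first is that of central ranks with
\begin{equation}\label{smirnov}
k=np+\lambda\sqrt{np(1-p)}+o(\sqrt n)\quad\text{for some } 0<p<1,\ \lambda\in\R.
\end{equation}
Here the possible limits are exactly
\begin{equation}\label{power}
S_j=|W|^{\theta+1}\,\xi_{\pm}\big[\Gamma_{j-1}/W^2,\ \Gamma_j/W^2\big),\qquad W=N+\lambda,\quad\theta\ge0,
\end{equation}
where $\pm$ is the sign of $W$. For all other regular ranks, including the intermediate ones, every limit has the form
\begin{equation}\label{expo}
S_j=e^{\beta N}\xi[\Gamma_{j-1},\Gamma_j),\qquad\beta\in\R.
\end{equation}
In these formulas $\xi$, $\xi_+$ and $\xi_-$ are stationary random measures on $\R$, $\Gamma_0=0$, and the $Z_j=\Gamma_j-\Gamma_{j-1}$ are i.i.d.\ Exp$(1)$ rvs. The measures, the $Z_j$ and $N$ are independent. In both cases we give a necessary and sufficient condition on the quantile function for each limit.

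Most of the laws (\ref{power}) make the spacings depend on the order statistic. Our second main result says that, for any given $F$ and $k=\lfloor np\rfloor$, this can happen at only countably many levels $p$. At every other level a joint limit is governed by a self-similar random measure independent of $N$. At almost every level the same conclusion follows from convergence of the spacings alone. No further restriction holds, since every such measure occurs at all levels for a suitable $F$.

For $X_{k:n}$ by itself, the limit laws were classified by Smirnov (1952) for central ranks, by Chibisov (1964) for intermediate ranks, and by Balkema and de Haan (1978) in a common framework. For its neighborhood, the published results known to us give sufficient conditions for particular limits. See Siddiqui (1960), Pyke (1965) and Nagaraja et al.\ (2015) for spacings, and Dembi\'nska et al.\ (2007) and Pakes (2009) for counts.

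Section 2 reduces (\ref{main}) to a statement about the quantile function. Section 3 treats the ranks (\ref{smirnov}). Section 4 contains the rigidity theorem and its converse, and Section 5 treats the remaining regular ranks. Section 6 gives the consequences for counts. Section 7 has examples and concluding remarks.

Throughout, $Q=F^{-1}$ is the left-continuous quantile function, $x_p=Q(p)$, and $\mu$ is the measure on $(0,1)$ with $\mu[u,u')=Q(u')-Q(u)$. The standard normal pdf is $\phi$, and $\Leb$ is Lebesgue measure. A random measure or sequence is \emph{nonzero} if it is not almost surely zero.

\section{Preliminaries}
\subsection{Random Measures and Kernels}
Let $\M$ be the Polish space of locally finite measures on $\R$ with the vague topology. Convergence in distribution in $\M$ is equivalent to convergence of the means of the functionals $g(\xi)=\exp(-\int f\,d\xi)$, where $f\ge0$ is continuous with compact support (Kallenberg, 2017, Ch.\ 4). A suitable countable family $\G$ of these functionals suffices, and we fix one.

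Define $D_t\xi(B)=\xi(tB)$ for $t>0$, and $\Delta\xi=(\xi[\Gamma_{j-1},\Gamma_j))_{j\in\mathbb Z}$. The $\Gamma_j$ are always independent of all other rvs. If $\xi$ has law $\Pi$, then $c\cdot\Pi$ and $D_t\Pi$ denote the laws of $c\xi$ and $D_t\xi$.

We use \emph{convergence of types} in this form. If $\xi_n\dto\xi$ and $\xi_n/c_n\dto\xi'$, with both limits nonzero, then $c_n\to c\in(0,\infty)$ and $\xi\deq c\xi'$. Indeed, a limit point $0$ or $\infty$ of $c_n$ would make one limit vanish, and so would a relation $\xi\deq c\xi$ with $c\ne1$.

The law of a pair $(N,\xi)$ is described by its \emph{kernel} $\Lambda$, where $\Lambda_x$ is the law of $\xi$ given $N=x$. Kernels that agree for almost all $x$ are identified, and we write $(N,\xi_n)\dto\Lambda$ for convergence to this law. For measurable maps $x\mapsto\xi_{n,x}\in\M$, we have $(N,\xi_{n,N})\dto\Lambda$ if and only if
\begin{equation}\label{stable}
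\int w(x)g(\xi_{n,x})\,dx\to\int w(x)\Lambda_x(g)\,dx
\end{equation}
for all integrable $w$ and all bounded continuous $g$. This follows by approximating $w$ in $L^1$. For the same reason it is enough to check (\ref{stable}) for $g\in\G$ and indicators $w$ of bounded intervals.

\subsection{From Spacings to the Quantile Function}
For $0<u<1$ and $t>0$, the magnification of $\mu$ at $u$ is
\[
\mu_{u,t}(B)=\mu\big((u+B/t)\cap[u/2,(1+u)/2]\big).
\]
We put $\mu_{u,t}=0$ for other $u$. The truncation only serves to make $\mu_{u,t}$ locally finite, and it affects none of our limits. Note that $\mu_{u,t'}=D_{t/t'}\mu_{u,t}$. For a level $q\in(0,1)$ let
\[
\sigma_n(q)=\sqrt{q(1-q)/n},\qquad \zeta_n(q)=\mu_{q+\sigma_n(q)N,\,n}.
\]
Thus $\zeta_n(q)$ shows $Q$ at scale $1/n$, from a random point of a much wider window.

\begin{lemma}\label{transfer}
The pair $(N_n,S_n/c_n)$ converges in distribution if and only if $(N,\zeta_n(p_n)/c_n)$ does. If the second limit is $(N,\xi)$, then $\xi$ is stationary given $N$, and the first limit is $(N,\Delta\xi)$. For such pairs, the law of $(N,\Delta\xi)$ determines that of $(N,\xi)$. The same statements hold with the first coordinates omitted.
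\end{lemma}
\begin{proof}
Let $U_{i:n}=F(X_{i:n})$, so that $X_{i:n}=Q(U_{i:n})$ a.s. By Stirling's formula the pdf of $N_n$ converges to $\phi$. Given $U_{k:n}=u=p_n+\sigma_nx$, the rvs $n(U_{k+j:n}-u)$, $1\le j\le r$, have joint pdf
\[
\frac{(n-k)!}{(n-k-r)!\,\{n(1-u)\}^r}\Big(1-\frac{t_r}{n(1-u)}\Big)^{n-k-r}\to e^{-t_r},\qquad0<t_1<\cdots<t_r.
\]
The points below $u$ are conditionally independent of these and behave in the same way. By Scheff\'e's theorem, any fixed finite set of coordinates of $(N_n,S_n/c_n)$ is within $o(1)$, in total variation, of the same coordinates of $(N,\Delta\xi_n)$, where $\xi_n=\zeta_n(p_n)/c_n$. Since
\[
P(\xi_n[\Gamma_{-1},\Gamma_1)>K)\ge e^{-2a}P(\xi_n[-a,a]>K),
\]
tightness of $S_n/c_n$ implies tightness of $\xi_n$.

Suppose $(N,\xi_n)\dto(N,\xi)$ along a subsequence. Shifting $\xi_n$ by $s$ amounts to adding $s/(n\sigma_n)$ to $N$. As $n\sigma_n\to\infty$, this changes $N$ by $o(1)$, and its law by $o(1)$ in total variation. Hence $\xi$ is stationary given $N$. In particular, a.s.\ no $\Gamma_j$ is an atom of $\xi$, and $(N,\Delta\xi_n)\dto(N,\Delta\xi)$.

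It remains to prove uniqueness, for which we use the Poisson sampling argument of Kingman (1963). For bounded continuous $f$ let
\[
\Psi(s_1,\ldots,s_m)=Ef\big(N,\xi[0,s_1),\ldots,\xi[0,s_1+\cdots+s_m)\big).
\]
This function is bounded and continuous. For integers $j_i\ge1$,
\[
Ef\big(N,\xi[0,\Gamma_{j_1}),\ldots,\xi[0,\Gamma_{j_1+\cdots+j_m})\big)=\int_{(0,\infty)^m}\Psi(s)\prod_{i=1}^m\frac{s_i^{j_i-1}e^{-s_i}}{(j_i-1)!}\,ds.
\]
Up to sign, these numbers are the Taylor coefficients at $(1,\ldots,1)$ of the Laplace transform of $\Psi$. So the law of $(N,\Delta\xi)$ determines $\Psi$, and by stationarity it determines the law of $(N,\xi)$. Taking $f$ free of $N$ gives the last assertion.
\end{proof}

By the uniqueness statement, $S$ is independent of $N$ in (\ref{main}) exactly when the kernel is constant.

Suppose that $(X_{k:n}-a_n)/b_n$ has a continuous limit law. Then the monotone functions $\{Q(p_n+\sigma_nx)-a_n\}/b_n$ converge a.e.\ to a strictly increasing function $\chi(x)$, and $(X_{k:n}-a_n)/b_n=\chi(N_n)+o_p(1)$. Its joint convergence with $S_n/c_n$ is therefore equivalent to that of $N_n$.

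\subsection{Changes of Window and Symmetries}
For an affine map $\alpha(x)=a+bx$ with $b>0$, define the kernel $\Lambda^\alpha$ by $\Lambda^\alpha_x=D_{b^2}\Lambda_{a+bx}$.

\begin{lemma}\label{window}
Let $(n,q)$ and $(m,q')$ run through sequences such that
\[
n\min(q,1-q)\to\infty,\qquad(q'-q)/\sigma_n(q)\to a,\qquad n/m\to b^2.
\]
If $(N,\zeta_n(q)/c_n)\dto\Lambda$, then $(N,\zeta_m(q')/c_n)\dto\Lambda^\alpha$.
\end{lemma}
\begin{proof}
Since $\sigma_n(q)=o(\min(q,1-q))$, we have $\sigma_m(q')/\sigma_n(q)\to b$. Thus $q'+\sigma_m(q')x=q+\sigma_n(q)(a'+b'x)$ with $(a',b')\to(a,b)$. Substitute $y=a'+b'x$ in (\ref{stable}), and note that $w((y-a')/b')/b'$ converges in $L^1$. Then use $\mu_{u,m}=D_{n/m}\mu_{u,n}$ and the joint continuity of $(t,\xi)\mapsto D_t\xi$.
\end{proof}

For a nonzero kernel $\Lambda$, let $G(\Lambda)$ be the set of $\alpha$ such that $\Lambda^\alpha=c(\alpha)\cdot\Lambda$ for some $c(\alpha)>0$.

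\begin{lemma}\label{group}
The set $G(\Lambda)$ is a closed group, and $c$ is a continuous homomorphism on it.
\begin{itemize}
\item[(a)] If, in Lemma \ref{window}, also $(N,\zeta_m(q')/c'_m)\dto\Lambda$, then $\alpha\in G(\Lambda)$ and $c'_m/c_n\to c(\alpha)$.
\item[(b)] If $G(\Lambda)$ contains every dilation $x\mapsto bx$, then $c=b^{\theta+1}$ on these maps for some real $\theta$. Further, there are random measures $\xi_\pm$ such that $\Lambda_x$ is the law of $|x|^{\theta+1}D_{x^{-2}}\xi_\pm$ for a.e.\ $x$ with $\pm x>0$.
\item[(c)] If $G(\Lambda)$ contains every translation, then $\Lambda_x$ is a.e.\ the law of $e^{\beta x}\xi$, for some real $\beta$ and some $\xi$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $(\Lambda^\alpha)^{\alpha'}=\Lambda^{\alpha\circ\alpha'}$, and the substitution used in Lemma \ref{window} shows that $\Lambda^\alpha$ is continuous in $\alpha$. The first assertion and (a) now follow by convergence of types. In (b), a continuous homomorphism must be a power. The kernel $|x|^{-\theta-1}\cdot D_{x^2}\Lambda_x$ is then a.e.\ unchanged when $x$ is replaced by $bx$. By Fubini's theorem it is a.e.\ constant on each half-line. In (c), apply the same argument to $e^{-\beta x}\cdot\Lambda_x$.
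\end{proof}

\subsection{Quantile Functions with Prescribed Local Behavior}
The next lemma will be used to realize the limit laws. Approximation of stationary laws by periodic ones is a standard device. Alberti and M\"uller (2001) use it, with kernels similar to ours, for variational problems.

\begin{lemma}\label{build}
Let $\xi$ be a stationary random measure, and let $\ell(t)$ be nondecreasing and tend to infinity. There is a positive continuous function $h$ on $\R$, with $h(t)\le\ell(|t|)$ for large $|t|$, that has the following property.

Let $O$ be an open interval, $\omega$ a positive continuous function and $T$ an increasing $C^1$ function. Suppose that at $u=p_n+\sigma_nx$, locally uniformly in $x\in O$,
\[
\frac{\omega(u)}{c_n}\to A(x),\qquad\frac{T'(u)}n\to R(x),\qquad|T(u)|\to\infty,\qquad\frac{\ell(|T(u)|)}{n\sigma_n}\to0,
\]
with $A$ and $R$ positive and continuous. Suppose that $\mu$ has density $\omega(u)h(T(u))T'(u)$ near these points. Then (\ref{stable}) holds for $\xi_{n,x}=\mu_{u,n}/c_n$ and all $w$ vanishing outside $O$, with $\Lambda_x$ the law of $A(x)D_{R(x)}\xi$.
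\end{lemma}
\begin{proof}
Place independent copies of $\xi$, restricted to $[0,L)$, on $m$ consecutive intervals of length $L$, and extend periodically. Suppose $g\in\G$ depends only on $[-a,a]$. By the strong law, the mean of $g$ over all shifts of this measure is a.s.\ within $2a/L+o(1)$ of $Eg(\xi)$ as $m\to\infty$. Choose $L$, $m$ and a realization, smooth slightly, and add a small constant. This gives positive continuous functions $h_j$, with periods $L_j$, such that the mean of each $g\in\G$ over the shifts of $h_j(s)\,ds$ tends to $Eg(\xi)$.

Choose $t_j$ with $t_{j+1}>t_j+1$, so large that $\ell(t_j)$ exceeds $j(j+L_1+\cdots+L_j)$ and $\max_{i\le j}\sup h_i$. Let $h=h_j$ for $t_j+1\le|t|\le t_{j+1}$, and join the pieces by convex combinations. Consider an interval $J$ with $\sup_J|t|\in[t_j,t_{j+1})$. Apart from a set of length $O(j+L_1+\cdots+L_j)$, it consists of whole periods of the $h_i$ at distance at least $a$ from the junctions. Hence the mean over $t\in J$ of $g(h(t+s)\,ds)$ tends to $Eg(\xi)$, provided $\inf_J|t|\to\infty$ and $|J|\ge\ell(\sup_J|t|)$.

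Let $\nu_{n,x}$ be the measure $h(T(u)+s)\,ds$. The map $x\mapsto T(u)$ takes a compact interval $I\subset O$ to an interval of the kind just described. Therefore
\[
\int_IR(x)g(\nu_{n,x})\,dx\to Eg(\xi)\int_IR(x)\,dx.
\]
The functions $R1_I$ span a dense subspace of $L^1(O)$. So when $x$ has any density on $O$, $\nu_{n,x}$ converges to $\xi$ and is asymptotically independent of $x$. Finally, for continuous $f$ with compact support, a change of variables gives $\int f\,d\xi_{n,x}=\int f_{n,x}\,d\nu_{n,x}$. Here $f_{n,x}(s)\to A(x)f(s/R(x))$ uniformly in $s$, and the supports stay bounded. The lemma follows.
\end{proof}

\section{The Central Case}
\subsection{Joint Limit Laws and Their Domains of Attraction}
Put $v=\sqrt{p(1-p)}$. The sample sees $Q$ at distances of order $n^{-1/2}$ from $p$, over intervals of length of order $1/n$. The relevant increments of $Q$ are thus those whose length is the square of their distance from $p$. For a positive function $\psi$ define $\eta_y=\mu_{p+vy,\,y^{-2}}/\psi(|y|)$. For fixed $s>0$ and small $y$, this means
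\[
\eta_y[0,s)=\frac{Q(p+vy+sy^2)-Q(p+vy)}{\psi(|y|)}.
\]

\begin{theorem}\label{central}
Let $F$ be continuous and let the ranks satisfy (\ref{smirnov}).
\begin{itemize}
\item[(a)] Every limit in (\ref{main}) has the form (\ref{power}), with $\theta\ge0$ and stationary $\xi_\pm$, at least one of them nonzero. The limit determines $\theta$ and the laws of $\xi_\pm$.
\item[(b)] This limit holds if and only if $c_n\sim\psi(n^{-1/2})$ for a function $\psi$ that varies regularly at $0$ with index $\theta+1$ and, for $U$ uniform on $(0,1)$,
\begin{equation}\label{doa}
\eta_{\varepsilon U}\dto\xi_+\quad\text{and}\quad\eta_{-\varepsilon U}\dto\xi_-\qquad\text{as }\varepsilon\downarrow0.
\end{equation}
\item[(c)] Every such triple $(\theta,\xi_+,\xi_-)$ occurs. It does so for an $F$ whose pdf is positive and continuous inside its support, except possibly at $x_p$.
\item[(d)] The sequence $S$ is independent of $N$ if and only if $\xi_+\deq\xi_-$ and $D_t\xi_+\deq t^{(\theta+1)/2}\xi_+$ for all $t>0$.
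\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas \ref{transfer} and \ref{window}, (\ref{main}) is equivalent to
\begin{equation}\label{atp}
(N,\zeta_n(p)/c_n)\dto\Lambda
\end{equation}
for a nonzero kernel $\Lambda$. The kernel belonging to the ranks $k$ is then $\Lambda_{x+\lambda}$.

(a) Apply Lemma \ref{group}(a) with $q=q'=p$ and $n/m\to b^2$. It shows that $G(\Lambda)$ contains all dilations, and Lemma \ref{group}(b) gives (\ref{power}). The $\xi_\pm$ are stationary by Lemma \ref{transfer}. They and $\theta$ are unique because $\Lambda$ and $c(\alpha)$ are. Moreover $c_m/c_n\to b^{\theta+1}$, so $\psi(y)=c_{\lfloor y^{-2}\rfloor}$ varies regularly with index $\theta+1$.

Since $\Lambda$ is nonzero, there is a $\delta>0$ such that the event $\{|N|\le1/\delta,\ \zeta_n(p)[0,1)>\delta c_n\}$ has probability at least $\delta$ for large $n$. Let $I\subset(0,1)$ be a compact neighborhood of $p$. By Fubini's theorem,
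\[
\delta^2c_n\le\frac1{\sigma_n(p)}\int_I\mu[u,u+1/n)\,du=O(n^{-1/2}).
\]
Hence $\theta\ge0$.

(b) We have just seen that regular variation is necessary. Assume it. For $x\ne0$,
\[
\frac{\mu_{p+vx/\sqrt n,\,n}}{c_n}=\frac{\psi(|x|/\sqrt n)}{c_n}\,D_{x^{-2}}\,\eta_{x/\sqrt n},
\]
and the first factor on the right tends to $|x|^{\theta+1}$. So (\ref{atp}), with the kernel of Lemma \ref{group}(b), is equivalent to $(N,\eta_{N/\sqrt n})\dto(N,\xi_{\operatorname{sgn}N})$. By (\ref{stable}), this says that
\[
\int_0^ag(\eta_{\pm x/\sqrt n})\,dx\to aEg(\xi_\pm)\qquad\text{for all }a>0,\ g\in\G.
\]
This is (\ref{doa}) along the sequences $\varepsilon=a/\sqrt n$. These suffice, since ratios of their consecutive terms tend to $1$.

(c) For small $y=(u-p)/v$ take
\[
T(u)=-v/y,\qquad\omega(u)=\psi(|y|)=|y|^{\theta+1}\{\log(1/|y|)\}^{-3},\qquad\ell(t)=\log t.
\]
Let $\mu$ have density $\omega(u)h_\pm(T(u))T'(u)$ for small $\pm y>0$, where $h_\pm$ is given by Lemma \ref{build} for $\xi_\pm$. This density is $O(|y|^{\theta-1}\{\log(1/|y|)\}^{-2})$, so it is integrable at $p$. Extend it to a positive continuous function on $(0,1)\setminus\{p\}$. With $c_n=\psi(n^{-1/2})$, Lemma \ref{build} applies on each side of $-\lambda$, with $A(x)=|x+\lambda|^{\theta+1}$ and $R(x)=(x+\lambda)^{-2}$.

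(d) These conditions say exactly that the kernel is constant.
\end{proof}

\subsection{Remarks - The Central Case}
Suppose $\lambda=0$, that $c_n$ varies regularly with index $-(\theta+1)/2$, and that only $S_n/c_n$ is known to have a nonzero limit. That limit is still of the form (\ref{power}), and one may take $\xi_+=\xi_-$. To see this, let $\Pi$ be the limit law of $\zeta_n(p)/c_n$. Let $\Lambda$ be a subsequential limit in (\ref{atp}), and let $\bar\Lambda_x$ be the equal mixture of $\Lambda_x$ and $\Lambda_{-x}$. Lemma \ref{window} gives
\[
\int D_{b^2}\bar\Lambda_{bx}\,\phi(x)\,dx=b^{\theta+1}\cdot\Pi\qquad\text{for all }b>0.
\]
So the even kernels $\bar\Lambda_x$ and $b^{-\theta-1}\cdot D_{b^2}\bar\Lambda_{bx}$ have equal integrals against every centered normal pdf. They coincide by uniqueness of Laplace transforms, and the proof of (a) applies to $\bar\Lambda$.

Suppose next that $F$ has a positive pdf that is monotone on each side of $x_p$. By Helly's theorem, $Q'(p+vx/\sqrt n)/(nc_n)$ converges a.e.\ along a subsequence. Each $\Lambda_x$ is then concentrated on one multiple of $\Leb$, and (\ref{power}) reduces to $S_j=A_\pm|W|^{\theta-1}Z_j$ with constants $A_\pm\ge0$. For instance, let $\lambda=0$ and let $Q$ be absolutely continuous with $Q'(u)\sim\theta M|u-p|^{\theta-1}$, where $\theta,M>0$. Then, jointly in $j$ and with $N_n$,
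\begin{equation}\label{cusp}
n^{(\theta+1)/2}S_{n,j}\dto\theta M|vN|^{\theta-1}Z_j.
\end{equation}

Theorem 1(b) of Nagaraja et al.\ (2015) states a Weibull renewal limit at rate $n^\theta$. This does not conflict with (\ref{cusp}). Its hypotheses are $|Q(p+h)-Q(p)|\sim M|h|^\theta$ and $Q(q+h)-Q(q)\sim Q(p+h)-Q(p)$ as $(q,h)\to(p,0+)$. Taking $q=p+h$ gives $2^\theta=2$, so they hold together only for $\theta=1$.

\section{Asymptotic Independence at Typical Levels}
\subsection{Self-Similar Random Measures}
A random measure is \emph{$H$-self-similar} if $D_t\xi\deq t^H\xi$ for all $t>0$. Stationary examples are $V\,\Leb$ for a rv $V\ge0$, where $H=1$, and the increments of a stable subordinator of index $1/H$. The following facts are known (Vervaat, 1985); we include the short proof.

\begin{lemma}\label{ss}
Let $\xi$ be nonzero, stationary and $H$-self-similar. Then $H\ge1$. If $H=1$, then $\xi=V\,\Leb$ for a rv $V$. If $H>1$, then $E\xi[0,1)=\infty$.
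\end{lemma}
\begin{proof}
Let $Y_t=\xi[0,t)/t$, so that $Y_t\deq t^{H-1}Y_1$. All the $Y_t$ have the same conditional mean $V\in[0,\infty]$ given the invariant $\sigma$-field. By the ergodic theorem $Y_t\to V$ as $t\to\infty$. If $H<1$, then $V=0$ and so $\xi=0$. If $H=1$, then $Y_t\deq V$, and equality in the conditional Jensen inequality for $e^{-x}$ gives $Y_t=V$. Finally $EY_1=t^{H-1}EY_1$, which proves the last claim.
\end{proof}

\subsection{The Rigidity Theorem}
Consider the following property of a level $p$ and constants $c_n$.
\begin{itemize}
\item[(SS)] For some $H\ge1$, $c_n$ varies regularly with index $-H$, and $(N_n,S_n/c_n)\dto(N,\Delta\xi)$, where $\xi$ is nonzero, stationary, $H$-self-similar and independent of $N$.
\end{itemize}

\begin{theorem}\label{rigid}
Let $F$ be any continuous cdf and let $k=\lfloor np\rfloor$. The constants $c_n$ are arbitrary and may depend on $p$.
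\begin{itemize}
\item[(a)] For $p$ outside a countable set that depends only on $F$, (\ref{main}) implies {\rm(SS)}.
\item[(b)] For $p$ outside a Lebesgue null set that depends only on $F$, convergence in distribution of $S_n/c_n$ to a nonzero limit implies {\rm(SS)}.
\end{itemize}
In both cases, either the limiting spacings are $VZ_j$ with $V$ independent of $N$ and the $Z_j$, or they have infinite mean.
\end{theorem}
\begin{proof}
The last sentence follows from Lemma \ref{ss}.

(a) Fix a countable base of open sets in the space of laws on $\R\times\M$. For $B$ in this base and an integer $n_0$, let $E(B,n_0)$ be the set of levels $q$ with this property: for each $n\ge n_0$ there is a $c>0$ such that the law of $(N,\zeta_n(q)/c)$ lies in $B$. Each of these countably many sets has countably many isolated points. Discard all those points.

Let $p$ be a remaining level at which (\ref{atp}) holds, and let $B_j$ shrink to $\Lambda$. Then $p\in E(B_j,n_{0j})$ for some $n_{0j}$. Choose $q_j\ne p$ in the same set, so close to $p$ that
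\[
n_j=\lfloor p(1-p)/(q_j-p)^2\rfloor\ge\max(j,n_{0j}).
\]
Then $|q_j-p|/\sigma_{n_j}(p)\to1$, and $(N,\zeta_{n_j}(q_j)/c'_j)\dto\Lambda$ for some constants $c'_j$. By Lemma \ref{group}(a), $G(\Lambda)$ contains a unit translation. It also contains all dilations, and so by conjugation it contains all translations. Each translation is conjugate to its square, so $c=1$ on translations. Thus $\Lambda$ is constant. Theorem \ref{central}(b),(d) and Lemma \ref{ss} now give (SS), with $H=(\theta+1)/2$.

(b) Define $E(B,n_0)$ as before, but using laws on $\M$ and $\zeta_n(q)/c$ alone. From the closure of each such set, discard the points that are not Lebesgue density points of that closure. This removes a null set.

Let $p$ be a remaining level at which $S_n/c_n$ has a nonzero limit. The laws of $\zeta_n(p)$ and $\zeta_n(p_n)$ differ by $o(1)$ in total variation. So by Lemma \ref{transfer}, $\zeta_n(p)/c_n\dto\xi$ for a nonzero stationary $\xi$, whose law we call $\Pi$. Take any subsequence along which $(N,\zeta_n(p)/c_n)\dto\Lambda$. It suffices to prove that $\Lambda$ is constant. For then $\Lambda_x=\Pi$, so (\ref{atp}) holds along the whole sequence, and (SS) follows as in (a).

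For $t>0$ and $x\in\R$, consider the nonzero law
\[
\Pi_{t,x}=\int\Lambda_{x+\sqrt t\,z}\,\phi(z)\,dz.
\]
For each basic $B$ containing $\Pi$, the level $p$ lies in some $E(B,n_0)$. By the density property, the distance from $p+h$ to that set is $o(|h|)$. Fix $t$ and $x$, and let $B$ shrink to $\Pi$. A diagonal choice gives $n_j\to\infty$ in our subsequence, levels $q_j$ and constants $c'_j$ such that, with $m_j=\lfloor n_j/t\rfloor$,
\[
(q_j-p)/\sigma_{n_j}(p)\to x,\qquad\zeta_{m_j}(q_j)/c'_j\dto\xi.
\]
By Lemma \ref{window}, the law of $\zeta_{m_j}(q_j)/c_{n_j}$ tends to $D_t\Pi_{t,x}$. Convergence of types yields a real number $\gamma(t,x)$ with
\begin{equation}\label{orbit}
\Pi_{t,x}=e^{\gamma(t,x)}\cdot D_{1/t}\Pi.
\end{equation}

The left side of (\ref{orbit}) solves the heat equation, and this will force $\gamma$ to be free of $x$. Let $\rho$ be a $C^\infty$ pdf with compact support, and put
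\[
L(s,y)=\int\rho(s'-s)\,E\exp\{-e^y\xi[0,e^{s'})\}\,ds'.
\]
The function $L$ is bounded and $C^\infty$ on $\R^2$. Since $\xi$ is nonzero and stationary, $L_y<0$ everywhere. By (\ref{orbit}), for fixed $(s,y)$ the function
\[
u(t,x)=L\big(s-\log t,\ y+\gamma(t,x)\big)
\]
is the integral of a fixed bounded function on $\M$ with respect to $\Pi_{t,x}$. It is therefore smooth and satisfies $u_t=u_{xx}/2$. As $L_y<0$, the implicit function theorem shows that $\gamma$ is smooth. The chain rule gives
\begin{equation}\label{pde}
L_s=\kappa_1L_y-\kappa_2L_{yy},\qquad\kappa_1=t\big(\gamma_t-\tfrac12\gamma_{xx}\big),\qquad\kappa_2=\tfrac12t\gamma_x^2.
\end{equation}
Since $(s,y)$ was arbitrary, for each $(t,x)$ the identity (\ref{pde}) holds on all of $\R^2$.

The functions $L_y$ and $L_{yy}$ are linearly independent. Otherwise $L_y=C(s)e^{cy}$ with $C(s)\ne0$, and $L$ would be unbounded. Hence $\kappa_1$ and $\kappa_2$ do not depend on $(t,x)$. By continuity, $\gamma_x=\beta t^{-1/2}$ for a constant $\beta$. Then $\gamma_{xx}=0$ and $\gamma_t=\kappa_1/t$. Equality of the mixed partial derivatives gives $\beta=0$.

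So $\Pi_{t,x}$ is free of $x$. For each $g\in\G$ we have $\Pi_{t,x}(g)\to\Lambda_x(g)$ for a.e.\ $x$ as $t\downarrow0$. Hence $\Lambda$ is constant.
\end{proof}

\subsection{Every Self-Similar Law Occurs}
A single sample path of $\xi$ cannot in general serve as a quantile function with limit $\xi$; this fails already for $V\,\Leb$. We instead restart $\xi$ on a sparse random family of dyadic intervals.

\begin{theorem}\label{every}
Let $\xi$ be nonzero, stationary and $H$-self-similar. There are a continuous cdf $F$ and constants $c_n$ such that {\rm(SS)} holds with this $\xi$ for every $p\in(0,1)$ and all ranks with $k/n\to p$.
\end{theorem}
\begin{proof}
\emph{Construction.} The dyadic intervals of generation $j\ge1$ are the sets $[i2^{-j},(i+1)2^{-j})\subset[0,1)$. Mark each of them with probability $j^{-3/4}$, and attach to each interval $I$ a copy $\xi_I$ of $\xi$, all independently. Let $[x]_i$ be the left endpoint of the interval of generation $i$ that contains $x$. We shall use the following fact.
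\begin{itemize}
\item[($*$)] The point $[x]_i$ lies in the interior of a dyadic interval $I$ only if $x\in I$ and $i$ exceeds the generation of $I$.
\end{itemize}
Let $I$ be marked and of generation $j$. For $x\in I$, let $\tau_I(x)\le\infty$ be the first generation after $j$ in which the interval containing $x$ is marked. With $w_i=e^{-\sqrt i}$, define
\begin{equation}\label{piece}
\mu_I=1\{\xi_I(I)\le j^{1/8}2^{-jH}\}\sum_{i\ge j}(w_i-w_{i+1})\int_I\delta_{[x]_{\min(i,\tau_I(x))}}\,\xi_I(dx).
\end{equation}
This measure is carried by $I$ and has mass at most $w_jj^{1/8}2^{-jH}$. Let $\mu$ be the sum of the $\mu_I$ over all marked $I$. It is finite, because $H\ge1$. By the second Borel--Cantelli lemma, a.s.\ every dyadic interval contains a marked $I$ with $\mu_I\ne0$. So $Q(u)=\mu(0,u)$ is strictly increasing, and is the quantile function of a continuous $F$. Put $s=\lfloor\log_2n\rfloor$ and $c_n=n^{-H}w_s$. These constants vary regularly with index $-H$.

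\emph{The law at one point.} Fix $g(\cdot)=\exp(-\int f\,d\,\cdot)$ in $\G$, with $f$ supported in $[-a,a]$, and fix an integer $K\ge1$. We consider $u$ in a fixed compact subinterval of $(0,1)$. Call $u$ \emph{good} if $J=[u-a/n,u+a/n]$ lies in the interior of an interval $I_0$ of generation $s-K$. The other points fill a fraction $O(2^{-K})$ of each interval of that generation.

Put $l=\lceil3s/4\rceil$. For good $u$, let $A_n(u)$ be the event that both of the following hold:
\begin{itemize}
\item some interval containing $u$, of generation in $[l,s-K]$, is marked;
\item no subinterval of $I_0$ of generation in $(s-K,s+K]$ is marked.
\end{itemize}
We have $P(A_n(u))\to1$, since $\sum_{j=l}^{s-K}j^{-3/4}\to\infty$ and the second condition concerns a bounded number of intervals. On $A_n(u)$, let $I$ be the smallest marked interval containing $I_0$. By ($*$), the larger marked intervals put no mass on $J$. So only $I$ and the marked intervals of generation above $s+K$ contribute there. The latter have expected mass on $J$ at most
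\[
C\sum_{i>s}2^{i-s}\,i^{-3/4}\,w_i\,i^{1/8}2^{-iH}\le C2^{-sH}\sum_{i>s}i^{-5/8}e^{-\sqrt i}=O(s^{-1/8}c_n).
\]

Now consider $\mu_I$. Given the marks, $\xi'=n^H\xi_I(u+\cdot/n)$ has the law of $\xi$, and the indicator in (\ref{piece}) equals $1$ with probability tending to $1$. By ($*$), only points $x\in I_0$ and terms with $i>s-K$ put mass on $J$. The terms with $s-K<i\le s+K$ contribute at most $(w_{s-K}-w_{s+K+1})\xi_I(I_0)=o_p(c_n)$. The remaining terms have total weight $w_{s+K+1}\sim w_s$, and they move each $x\in I_0$ by less than $2^{-K}/n$. If $\omega_f$ is the modulus of continuity of $f$, then on $A_n(u)$
\[
\Big|\frac1{c_n}\int f\,d\mu_{u,n}-\int f\,d\xi'\Big|\le\omega_f(2^{-K})\,\xi'[-a-1,a+1]+o_p(1).
\]
Write $Y_n(u)=g(\mu_{u,n}/c_n)$. All these estimates are uniform in good $u$, so
\begin{equation}\label{mean}
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{u\ \text{good}}\big|E\{Y_n(u)1_{A_n(u)}\}-Eg(\xi)\big|=0.
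\end{equation}

\emph{Averages over windows.} For good $u$, the rvs $1_{A_n(u)}$ and $Y_n(u)1_{A_n(u)}$ depend only on the marks and copies within the interval of generation $l$ that contains $u$. Their integrals over the good points of distinct such intervals are therefore independent. Group these intervals into blocks of $\lfloor n^{1/8}\rfloor$ consecutive ones. By Hoeffding's inequality, a block average differs from its mean by more than $\delta$ with probability at most $2\exp(-2\delta^2\lfloor n^{1/8}\rfloor)$. There are at most $n$ blocks. Apply the Borel--Cantelli lemma for each $g\in\G$, each $K$ and each rational $\delta$, and then use (\ref{mean}). Almost surely, for every $g\in\G$, the block averages of $Y_n$ tend to $Eg(\xi)$, uniformly over the blocks in any compact subinterval of $(0,1)$.

Fix such a realization. The blocks have length of order $n^{-5/8}$, which is $o(\sigma_n)$ when $p_n\to p\in(0,1)$. So (\ref{stable}) holds for $\xi_{n,x}=\mu_{p_n+\sigma_nx,n}/c_n$ and indicators of intervals, with $\Lambda_x$ the law of $\xi$. Lemma \ref{transfer} completes the proof.
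\end{proof}

\subsection{Remarks - Typical Levels}
The use of density points to move the center of a magnification comes from the theory of tangent measures (Preiss, 1987; M\"orters and Preiss, 1998). The closest analogue of Theorem \ref{rigid} is due to Falconer (2003): where a random process has a unique tangent process, that tangent is almost everywhere self-similar with stationary increments. There, self-similarity already follows from uniqueness at a single point. Here it does not, as Theorem \ref{central}(c) shows, because the window and the spacings shrink at different rates. Self-similarity emerges only when different levels are compared.

If $F$ is absolutely continuous, Lebesgue's differentiation theorem gives (\ref{doa}) at almost every $p$, with $\psi(y)=y^2$ and $\xi_\pm=Q'(p)\Leb$. The other limits in Theorem \ref{every} therefore require a singular component in $F$.

\section{The Intermediate Case}
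The next theorem covers all regular intermediate ranks. It also covers the regular central ranks for which $\sqrt n(k/n-p)$ has no finite limit.

\begin{theorem}\label{inter}
Let $F$ be continuous, and let the ranks satisfy (\ref{regular}) but not (\ref{smirnov}).
\begin{itemize}
\item[(a)] Every limit in (\ref{main}) has the form (\ref{expo}), with $\xi$ nonzero and stationary. The sequence $S$ is independent of $N$ if and only if $\beta=0$.
\item[(b)] This limit holds if and only if, for every bounded interval $J$ and $Y$ uniform on $J$,
\[
e^{-\beta Y}\mu_{p_n+\sigma_nY,\,n}/c_n\dto\xi.
\]
\item[(c)] If $k$ or $n-k$ varies regularly with index in $[0,1)$, then every such pair $(\beta,\xi)$ occurs. It does so for an $F$ whose pdf is positive and continuous inside its support.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\Lambda$ be the kernel given by Lemma \ref{transfer}. By Lemma \ref{group}(c), it is enough to show that $G(\Lambda)$ contains all translations. Fix $x_0\in\R$ and put $z_n=p_n+\sigma_nx_0$. Since $\sigma_n=o(\min(p_n,1-p_n))$,
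\begin{equation}\label{near}
m\ge n,\quad z_m-z_n=O(\sigma_n)\quad\Longrightarrow\quad\sigma_m/\sigma_n\sim\sqrt{n/m}.
\end{equation}
Suppose that $\max_{n\le m\le2n}|z_m-z_n|=o(\sigma_n)$. Then $\sigma_{2n}/\sigma_n\to2^{-1/2}$. Summing over dyadic blocks shows that $z_n=p+o(\sigma_n)$ for some $p$. This $p$ lies in $(0,1)$, again because $\sigma_n=o(\min(p_n,1-p_n))$. So (\ref{smirnov}) holds with $\lambda=-x_0$, contrary to assumption.

Hence, for every sufficiently small $\delta>0$ and infinitely many $n$, there is a first $m\in(n,2n]$ with $|z_m-z_n|>\delta\sigma_n$. By (\ref{regular}), $p_m-p_{m-1}=o(\sigma_{m-1})$ and $\sigma_m\sim\sigma_{m-1}$. Together with (\ref{near}) for $m-1$, this gives $|z_m-z_n|/\sigma_n\to\delta$. Pass to a subsequence along which $(p_m-p_n)/\sigma_n$ and $n/m$ converge. Lemma \ref{group}(a) yields $\alpha\in G(\Lambda)$ with $|\alpha(x_0)-x_0|=\delta$.

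If $G(\Lambda)$ consists of translations, it therefore contains arbitrarily small nontrivial ones. Otherwise it contains a proper dilation $\alpha'$ about some point $x_0$, and also a map $\alpha$ that moves $x_0$. Their commutator is a nontrivial translation, and conjugating it by powers of $\alpha'$ again gives arbitrarily small ones. Being closed, $G(\Lambda)$ contains all translations. The resulting kernel is constant exactly when $\beta=0$.

(b) By Lemma \ref{transfer}, the limit holds if and only if $(N,e^{-\beta N}\zeta_n(p_n)/c_n)$ converges to $(N,\xi)$ with independent coordinates. Now apply (\ref{stable}).

(c) By reflection we may assume that $k$ varies regularly with index in $[0,1)$. Then $p_n$ varies regularly with negative index. So there is a positive continuous function $m(u)$ on $(0,1)$, regularly varying at $0$, with $m(p_n)\sim n$ (Bingham et al., 1987, Theorem 1.5.12). Also $um(u)\to\infty$ as $u\downarrow0$. Put
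\[
T(u)=\int_{1/2}^um(z)\,dz,\qquad\omega(u)=\exp\Big\{\beta\int_{1/2}^u\sqrt{m(z)/z}\,dz\Big\},\qquad c_n=\omega(p_n).
\]
Then $T(u)\to-\infty$ as $u\downarrow0$. At $u=p_n+\sigma_nx$ we have $u\sim p_n$, and so $m(u)\sim n$ and $\sqrt{m(u)/u}\sim1/\sigma_n$. Let $\ell(t)=\inf\{k_n^{1/4}:|T(p_n/2)|\ge t\}$. For large $n$, $\ell(|T(u)|)\le k_n^{1/4}=o(n\sigma_n)$. Lemma \ref{build} now applies with $O=\R$, $A(x)=e^{\beta x}$ and $R(x)=1$.
\end{proof}

\subsection{Remarks - The Intermediate Case}
The factor $e^{\beta N}$ is the counterpart of the lognormal limits that Chibisov (1964) found for $X_{k:n}$. The use of symmetries for regular ranks follows the approach of Balkema and de Haan (1978) to $X_{k:n}$ alone.

Under the conditions of Nagaraja et al.\ (2015), the central and intermediate cases have the same limit. In general they differ. For the ranks in Theorem \ref{inter}(c), any stationary $\xi$ can appear with spacings independent of $N$. For the ranks (\ref{smirnov}), only a self-similar one can.

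\section{Counts of Observations Around an Order Statistic}
Let $K_-(n,k,d)$ and $K_+(n,k,d)$ count the observations in $(X_{k:n}-d,X_{k:n})$ and $(X_{k:n},X_{k:n}+d)$. Suppose $S_n/c_n\dto\Delta\xi^*$ as in Lemma \ref{transfer}, and put
\[
L_+(d)=\sup\{s\ge0:\xi^*[0,s)<d\},\qquad L_-(d)=\sup\{s\ge0:\xi^*[-s,0)<d\}.
\]
The event $K_+(n,k,dc_n)\ge j$ says that $S_{n,1}+\cdots+S_{n,j}<dc_n$. Up to a null set, its limiting version says that $\Gamma_j\le L_+(d)$. The left side is similar. So for $d_\pm>0$ outside a countable set, the counts $K_\pm(n,k,d_\pm c_n)$ converge jointly. Given $\xi^*$, the limits are independent Poisson rvs with means $L_\pm(d_\pm)$, an infinite mean giving an infinite count.

Theorems \ref{central} and \ref{inter} identify these means under joint convergence. In the situation of (\ref{cusp}), with $c_n=n^{-(\theta+1)/2}$, they are $d_\pm|vN|^{1-\theta}/(\theta M)$. For $\theta\ne1$ the two counts thus depend on each other and on the order statistic. Under the hypotheses of Theorem \ref{rigid}, the counts are asymptotically independent of $N_n$.

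\section{Discussion}
\subsection{Examples}
We take $k=\lfloor np\rfloor$ throughout.

\subsubsection{Dependence with a Normal Sample Quantile}
Let $Q'(u)=2+\cos\{1/(u-p)\}$. The pdf lies between $1/3$ and $1$, and $Q(p+y)-Q(p)=2y+O(y^2)$. So $X_{k:n}$ is asymptotically normal at the usual rate. Condition (\ref{doa}) holds with $\psi(y)=y^2$ and $\xi_\pm(ds)=\{2+\cos(\Theta+s/v^2)\}\,ds$, where $\Theta$ is uniform on $(0,2\pi)$. Hence
\[
nS_{n,j}\dto\int_{\Gamma_{j-1}}^{\Gamma_j}\Big\{2+\cos\Big(\Theta+\frac s{v^2N^2}\Big)\Big\}\,ds.
\]
By Theorem \ref{central}(d), these spacings are not independent of $N$.

\subsubsection{Cantor Distributions}
Let $r_1,r_2>0$ with $r_1+r_2<1$ and $\log r_1/\log r_2$ irrational. Choose $H>1$ so that the numbers $\pi_i=r_i^{1/H}$ sum to $1$. Let $F$ be the self-similar distribution for the maps $r_1x$ and $1-r_2+r_2x$ with weights $\pi_1,\pi_2$. We show that (SS) holds at every level with $c_n=n^{-H}$, using the renewal method of Lalley (1988).

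The measure $\mu$ consists of an atom at $\pi_1$ and scaled copies of itself on $(0,\pi_1)$ and $(\pi_1,1)$. Iterating gives open \emph{cylinders}; one of length $l$ carries a copy of mass $l^H$. For $g\in\G$, the bounded continuous function $\Phi(t)=\int_0^1g(t^H\mu(u+\cdot/t))\,du$ satisfies
\[
\Phi(t)=\pi_1\Phi(\pi_1t)+\pi_2\Phi(\pi_2t)+O(1/t).
\]
By the nonlattice key renewal theorem in $\log t$, $\Phi(t)$ converges as $t\to\infty$. Cut $(0,1)$ into cylinders of length comparable to $K/t$. Then $t^H\mu[u-a/t,u+a/t]=O(K^H)$ outside a set of $u$ of measure $O(a/K)$, which gives tightness. Every interval of length $1/t$ contains a cylinder of comparable length, so the limit is nonzero. Finally, the average over a cylinder of length $l$ is $\Phi(tl)+O(1/(tl))$. Taking $t=n$ and $l$ comparable to $n^{-3/4}$ gives (\ref{stable}) with a constant kernel at every $p$. Theorem \ref{central}(d) gives the self-similarity.

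\subsubsection{Scaling Constants That Do Not Vary Regularly}
At a single level, convergence of the spacings alone implies neither joint convergence nor regular variation of $c_n$. Let $f_0$ be the standard Cauchy pdf. For small $\varepsilon>0$, the ratio $f_0(y-\varepsilon\cos t)/f_0(y)$ is analytic in $|\operatorname{Im}t|\le1$. It equals $1+O(\varepsilon)$ there, uniformly in real $y$. Its Fourier coefficients in $t$ thus satisfy $|a_j(y)-\delta_{j0}|\le C\varepsilon e^{-|j|}$. Also $\big|E|N|^{ij}\big|=\{\cosh(\pi j/2)\}^{-1/2}\ge e^{-\pi|j|/4}$. So for small $\varepsilon$ and $x\ne0$,
\[
f_x(y)=f_0(y)\sum_{j\in\mathbb Z}a_j(y)\,|x|^{ij}\big/E|N|^{ij}
\]
is a positive pdf, and $Ef_{bN}(y)=f_0(y-\varepsilon\cos\log b)$ for $b>0$.

Let $q_x$ be the quantile function of $f_x$, and let $\langle\cdot\rangle$ denote the fractional part. Define
\[
Q'(p+x)=\min\big\{\exp q_x(\langle|x|^{-1/2}\rangle),\ |x|^{-1/2}\big\}.
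\]
At $x=\sigma_nN$, the fractional part is asymptotically uniform and independent of $N$. It changes by $o_p(1)$ over distances of order $1/n$. Further, $q_x(u)$ is jointly continuous, and is periodic in $\log|x|$. It follows that $S_n/c_n\dto(e^YZ_j)_j$, with $Y$ standard Cauchy, for $c_n=n^{-1}\exp(\varepsilon\cos\log\sigma_n)$. These constants do not vary regularly, so by Theorem \ref{central} there is no joint limit.

\subsection{Inferential Implications}
Following Siddiqui (1960), Nagaraja et al.\ (2015) obtain confidence intervals for $x_p$ by studentizing with a fixed number of spacings. In the situation of (\ref{cusp}),
\[
\frac{X_{k:n}-x_p}{\sqrt n\,(X_{k+r:n}-X_{k-s:n})}\dto\frac{vN}{\theta\,\Gamma_{r+s}}.
\]
The numerator is not asymptotically normal when $\theta\ne1$, and it is not independent of the denominator. Even so, the limit is the usual one divided by $\theta$. The usual symmetric interval is thus asymptotically conservative at a pole of the pdf ($\theta>1$), and undercovers at a zero ($\theta<1$).

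\subsection{Concluding Remarks}
We have left out the extreme case. There, a nondegenerate limit for the normalized $X_{k:n}$ already places $F$ in an extreme value domain of attraction (Smirnov, 1952), and Nagaraja et al.\ (2015) describe the resulting spacings.

Two questions are not settled here. Our results assume that every fixed number of spacings converges, and we have not classified the limits of a single spacing. Nor have we classified the limits of the spacings alone at one prescribed level when $c_n$ does not vary regularly. Section 7.1.3 shows that this situation occurs, and Theorem \ref{rigid}(b) confines it to a null set of levels.

\end{document}
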